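# Calibration Measures That Stay Truthful After Every History

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibration measure is approximately truthful if reporting the true conditional probabilities nearly minimizes the expected penalty. Haghtalab, Qiao, Yang and Zhao constructed a complete and sound measure that is truthful up to a constant factor. Gokul, Hartline, Hu, Ullman and Wu recently lowered the factor to $1+\exp(-\Omega(T^{1-\delta}))$, where $T$ is the horizon. Both guarantees apply only before the first prediction. After a run of bad predictions, both measures can reward lying by $\Omega(T)$.

We construct a complete and sound measure, the *Ratcheted Calibration Error (RCE)*, that is truthful up to a factor $1+\varepsilon$ after **every** history, for any $\varepsilon=\omega(1/T)$. From the empty history its factor is $1+e^{-\Omega(1/\varepsilon)}$, so it also attains the best previous guarantee. It always lies within $O(\sqrt{T/\varepsilon})$ of the largest smooth calibration error of a prefix. We prove that both the threshold $1/T$ and the accuracy $\sqrt{T/\varepsilon}$ are optimal.

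## 1 Introduction

Users of weather, medical and financial forecasts want to take the stated probabilities at face value. Calibration expresses this wish: of the events given probability $q$, a $q$ fraction should occur. A *calibration measure*, such as the smooth calibration error [KF08], scores how badly $T$ predictions violate this requirement.

A measure used to rank forecasters also shapes what they report. Haghtalab, Qiao, Yang and Zhao [HQYZ24] call a measure $(\alpha,\beta)$-*truthful* if predicting the true conditional probabilities costs at most $\alpha\cdot\mathsf{OPT}+\beta$ in expectation. They also require *completeness* and *soundness*: correct predictions cost $o(T)$, and systematically wrong ones cost $\Omega(T)$. Their main theorem says that the Subsampled Smooth Calibration Error (SSCE) is complete, sound and $(O(1),0)$-truthful. Gokul et al. [GHHUW26] improved the factor to $1+\exp(-\Omega(T^{1-\delta}))$ for each fixed $\delta\in(0,1)$, and showed that the factor $1$ is impossible.

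These guarantees concern a forecaster who holds the right prior from the first step. Consider instead one who starts with a wrong model and learns the right one halfway through, or one who was simply unlucky. We would like the truth to remain a nearly optimal report from then on. We call a measure *subgame-truthful* if its guarantee holds after every history of predictions and outcomes. *Can a complete and sound calibration measure be subgame-truthful, and with what factor?* Our answer has four parts.

**Part I: The known truthful measures fail after a bad history.** An example used in [GHHUW26] to rule out exact truthfulness already shows this.

**Proposition 1.1.** *For SSCE, and for the smooth-calibration-based measure of [GHHUW26], there is a history after which truthful prediction costs $\Omega(T)$ and another forecaster pays $o(T)$.*

**Part II: A new measure, RCE, is truthful up to a factor $1+\varepsilon$ after every history.** Let $\mathsf{smCE}^{\max}(x,p)$ be the largest smooth calibration error of a prefix of the outcomes $x$ and predictions $p$.

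**Theorem 1.2 (Main Theorem).** *Let $32/T\le\varepsilon\le1$. The RCE with parameter $\varepsilon$ has the following properties.*

1. *It is $(1+\varepsilon,0)$-subgame-truthful.*
2. *It is $(1+6\varepsilon e^{-1/(16\varepsilon)},0)$-truthful.*
3. *$\mathsf{RCE}(x,x)=0$, and the truthful forecaster's expected penalty is at most $\sqrt{2T/\varepsilon}$ on every distribution.*
4. *$|\mathsf{RCE}(x,p)-\mathsf{smCE}^{\max}(x,p)|\le16\sqrt{T/\varepsilon}$ for all $x$ and $p$.*

*If $\varepsilon=\varepsilon_T$ satisfies $T\varepsilon_T\to\infty$, then RCE is complete and sound.*

Item 1 is the main advance. For example, with $\varepsilon=(\log T)/T$, no history lets a forecaster save more than $\log T$ by lying. Item 2 shows that this costs nothing under the original criterion.

| Measure | Complete and sound? | Factor from the start | Factor after the worst history | Largest gain from lying |
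|---|---|---|---|---|
| Squared loss | not complete | $1$ | $1$ | $0$ |
| SSCE [HQYZ24] | yes | $O(1)$ | $\Omega(\sqrt T)$ | $\Omega(T)$ |
| [GHHUW26] | yes | $1+e^{-\Omega(T^{1-\delta})}$ | $\Omega(T^{\delta/2})$ | $\Omega(T)$ |
| **RCE**, $\varepsilon=T^{\delta-1}$ | yes | $1+e^{-\Omega(T^{1-\delta})}$ | $1+T^{\delta-1}$ | at most $T^{\delta}$ |

**Part III: No measure achieves a better trade-off.**

**Theorem 1.3.** *Let $\mathsf{CM}_T$ be $(1+\varepsilon,0)$-subgame-truthful, and let $x$ be uniform on $\{0,1\}^T$.*

1. *If $0\le\varepsilon\le1/2$, then $\mathbb E\,\mathsf{CM}_T(x,\tfrac35\vec1)\le2e^{14\varepsilon T}\,\mathbb E\,\mathsf{CM}_T(x,\tfrac12\vec1)$.*
2. *Let $1/T\le\varepsilon\le1$. If $\mathsf{CM}_T\ge\mathsf{smCE}-R$ pointwise and $\mathbb E\,\mathsf{CM}_T(x,\tfrac12\vec1)\le R$, then $R\ge\frac1{52}\sqrt{T/\varepsilon}$.*

If $T\varepsilon_T$ is bounded along a subsequence, item 1 makes completeness and soundness contradictory. Hence **a complete, sound and $(1+\varepsilon_T,0)$-subgame-truthful measure exists if and only if $T\varepsilon_T\to\infty$.** Item 2 shows that items 3 and 4 of Theorem 1.2 are jointly optimal up to a constant. For subgame truthfulness, this settles the question of [HQYZ24] about quantitative trade-offs among truthfulness, completeness and soundness.

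**Part IV: The construction handles adaptive adversaries.** Such an adversary may let each outcome depend on earlier predictions.

**Theorem 1.4.** *Let $32/T\le\varepsilon\le1$.*

1. *A deterministic forecaster guarantees $\mathsf{RCE}\le\sqrt{8T/\varepsilon}$ on every outcome sequence.*
2. *A quadratic variant of RCE, complete and sound when $T\varepsilon_T\to\infty$, is $(1+\varepsilon,8/\varepsilon)$-subgame-truthful against every adaptive adversary.*

For comparison, an adaptive adversary can make truthful prediction cost $\Omega(\sqrt T)$ under SSCE while the optimum is $O(1)$ [HQYZ24].

### 1.1 Related Work

**Sequential calibration.** Foster and Vohra [FV98] showed that calibration is achievable against arbitrary outcomes. The ability to cancel past errors with later predictions is central to forecast hedging [FH21] and motivates the sidestepping technique of [QV21]. RCE is designed so that such cancellation earns almost nothing. The forecaster in Theorem 1.4 is the defensive forecasting algorithm of Vovk, Takemura and Shafer [VTS05].

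**Truthful calibration measures.** The closest works are [HQYZ24] and [GHHUW26]. The latter subtracts a threshold from a base measure and adds a small multiple of the squared loss. We borrow the squared-loss term. Our lower bounds also build on that paper. Item 2 of Theorem 1.3 runs its hybrid argument on blocks, and item 1 is a robust version of a comparison it proves for exactly truthful measures. It also reports independent impossibility results by Dewasurendra.

Qiao and Zhao [QZ25] study truthful measures with decision-theoretic guarantees. Hartline, Hu and Wu [HHW26] obtain exact truthfulness in the batch setting from squared biases. Their decomposition of Lipschitz functions into thresholds is essentially our Lemma 5.2.

**Running maxima.** Monitoring the maximum of a statistic with negative drift goes back to Page [Pag54]. Lemma 4.1 below is standard, and Lemma 4.2 uses the good-$\lambda$ method [Bur73].

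## 2 Preliminaries

**Sequential prediction.** Outcomes $x\in\{0,1\}^T$ are drawn from a distribution $\mathcal D$. A forecaster $\mathcal A$ chooses $p_t\in[0,1]$ as a function of $x_{1:t-1}$. Throughout,
$$\xi_t=x_t-p_t,\qquad B_t=\sum_{i\le t}\xi_i^2 .$$

**Calibration measures.** A calibration measure is a family of maps $\mathsf{CM}_T:\{0,1\}^T\times[0,1]^T\to[0,T]$. Let $\mathcal F$ be the set of $1$-Lipschitz functions $[0,1]\to[-1,1]$, and define
$$\mathsf{smCE}(x,p)=\sup_{f\in\mathcal F}\sum_t f(p_t)\xi_t,\qquad \mathsf{smCE}^{\max}(x,p)=\max_{0\le t\le T}\mathsf{smCE}(x_{1:t},p_{1:t}).$$
SSCE is the expected $\mathsf{smCE}$ of a uniformly random subset of the steps.

**Definition 2.1 (Ratcheted Calibration Error).** Let $32/T\le\varepsilon\le1$. Put $a=32/\varepsilon\in[32,T]$ and $h=\sqrt{aT}$. Define
$$w_t=\min\{1,(B_{t-1}/a-1)_+\},\qquad S_t=\sup_{f\in\mathcal F}\sum_{i\le t}w_if(p_i)\xi_i,\qquad Q_t=\max_{0\le i\le t}\,(S_i^2-aB_i).$$
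With $\Psi(q)=\sqrt{h^2+q}-h$, set
$$\mathsf{RCE}(x,p)=\frac a{2h}B_T+\Psi(Q_T).$$

We call $Q_t$ the *ratchet*. It starts at $0$ and never decreases. We have $0\le S_t\le T$, and $S_t>0$ implies $B_t>a$. Since $Q_T\le T^2$ and $h\le T$,
$$0\le\mathsf{RCE}\le\sqrt{h^2+T^2}-h/2\le T,$$
so RCE has the required range.

**Completeness and soundness.** We use the definitions of [HQYZ24].

**Definition 2.2.** A measure is *complete* if $\mathsf{CM}_T(x,x)=0$ for all $x$, and $\mathbb E\,\mathsf{CM}_T(x,q\vec1)=o(T)$ for i.i.d. $\mathsf{Bernoulli}(q)$ outcomes, for each $q\in[0,1]$. It is *sound* if $\mathsf{CM}_T(x,\vec1-x)=\Omega(T)$ for all $x$, and $\mathbb E\,\mathsf{CM}_T(x,q'\vec1)=\Omega(T)$ for i.i.d. $\mathsf{Bernoulli}(q)$ outcomes whenever $q'\ne q$.

**Truthfulness.** Let $\mathsf{err}(\mathcal D,\mathcal A)$ be the expected penalty of $\mathcal A$, and let $\mathsf{OPT}(\mathcal D)=\inf_{\mathcal A}\mathsf{err}(\mathcal D,\mathcal A)$. The *truthful forecaster* $\mathcal A^\star$ predicts $p_t^\star=\Pr[x_t=1\mid x_{1:t-1}]$. A measure is $(\alpha,\beta)$-*truthful* if $\mathsf{err}(\mathcal D,\mathcal A^\star)\le\alpha\,\mathsf{OPT}(\mathcal D)+\beta$ for all $\mathcal D$.

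**Definition 2.3 (Subgame truthfulness).** A *history* is any pair $H=(x_{1:r},p_{1:r})\in\{0,1\}^r\times[0,1]^r$ with $0\le r\le T$. Given a distribution $\mathcal D$ of the remaining outcomes and a forecaster $\mathcal A$ for the remaining steps, let $\mathsf{err}^H(\mathcal D,\mathcal A)$ be the expected penalty of the whole length-$T$ transcript. A measure is $(\alpha,\beta)$-*subgame-truthful* if, for all $H$ and $\mathcal D$,
$$\mathsf{err}^H(\mathcal D,\mathcal A^\star)\le\alpha\inf_{\mathcal A}\mathsf{err}^H(\mathcal D,\mathcal A)+\beta .$$

The case $r=0$ is ordinary truthfulness.

## 3 Technical Overview

**A history on which the known measures fail.** Let $T$ be even. Let $H$ consist of $T/2$ steps with prediction $1/2$ and outcome $1$, and let all remaining outcomes be $0$ with certainty. The truthful forecaster now predicts $0$ and keeps a bias of $T/4$. A forecaster who goes on predicting $1/2$ ends perfectly calibrated.

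Under SSCE, the first pays $T/8$. The second pays $\mathbb E|\sum_t y_t\xi_t|\le\sqrt T/4$, where the $y_t$ are independent fair bits.

In our normalization, the measure of [GHHUW26] is $(\mathsf{smCE}-\tau T)_++\lambda B_T$ with $\tau=\lambda=T^{-\delta/2}$. The first forecaster pays at least $(1/4-\tau)T$, and the second pays $\lambda T/4$. This proves Proposition 1.1.

**Why the ratchet works.** A running maximum prevents any forecaster from erasing past bias, and the truth minimizes the expected squared loss. So the only possible gain from lying is to stop the ratchet from rising further. We must show that under truthful prediction it rises by only an $O(1/a)$ fraction of the unavoidable cost $Q_r+a\,\mathbb EB_T$.

Suppose the history ends with bias $s$. Fresh noise $M$ raises the squared bias by $2sM+M^2$. The expected maximum of $M^2$ is $O(\mathbb EB_T)$, which is small enough. The term $2sM$ must overcome the drift $-aB_t$, so it contributes $O(s^2/a+s)$. Here $s^2$ is already part of the unavoidable cost. The weights $w_t$ handle the remaining term $s$, since they keep the bias at zero until the cost exceeds $a^2$.

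## 4 Warmup: A Single Test Function

We first bound the bias seen by one test function. Fix $r$, and suppose that $(\xi_t)_{t>r}$ is a martingale difference sequence for a filtration $(\mathbb F_t)$. This holds if the forecaster is truthful after step $r$. Let $c_t\in[0,1]$ be predictable, and let $M_t=\sum_{r<i\le t}c_i\xi_i$. Maxima are over $r\le t\le T$. Doob's $L^2$ inequality gives
$$\mathbb E\max_tM_t^2\le4\,\mathbb EM_T^2\le4\,\mathbb E[B_T-B_r].\tag{1}$$

**Lemma 4.1.** *For every stopping time $r\le\sigma\le T$, every $\mu\in(0,1/2]$ and every $y\ge0$,*
$$\Pr\big[\exists t\ge\sigma:\ |M_t-M_\sigma|-\mu(B_t-B_\sigma)\ge y\ \big|\ \mathbb F_\sigma\big]\le2e^{-\mu y}.$$
*In particular, $\mathbb E\max_t\big(|M_t|-\mu(B_t-B_r)\big)\le2/\mu$.*

*Proof.* For either sign, $\prod_{\sigma<i\le t}(1\pm\mu c_i\xi_i)$ is a nonnegative martingale starting at $1$. Since $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, it is at least $\exp\big(\pm\mu(M_t-M_\sigma)-\mu^2(B_t-B_\sigma)\big)$. By Ville's inequality, it reaches $e^{\mu y}$ with conditional probability at most $e^{-\mu y}$. A union bound over the signs gives the first claim. For the second, take $\sigma=r$ and integrate over $y$. ∎

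**Lemma 4.2.** *Let $r=0$ and $a\ge32$, and suppose that $c_t=0$ whenever $B_{t-1}\le a$. Then*
$$\mathbb E\max_t\,(4M_t^2-aB_t)\le\tfrac{512}3\,e^{-a/512}\,\mathbb EB_T.$$

*Proof.* Let $Z\ge0$ be the maximum on the left, and let $M^*=\max_t|M_t|$. For $y\ge a/4$, let $E_y$ be the event that some $t$ satisfies $|M_t|\ge y$ and $B_t\le16y^2/a$.

Suppose that $Z>0$ is attained at $t$, and put $m=|M_t|$. Then $m>0$, so $B_t>a$ and $4m^2>aB_t>a^2$. Hence every $y\in[m/2,m]$ exceeds $a/4$, and $E_y$ occurs for each such $y$. Therefore $Z\le4m^2=\frac{32}3\int_{m/2}^my\,dy$, and in all cases
$$Z\le\frac{32}3\int_{a/4}^\infty y\,\mathbf 1[E_y]\,dy.\tag{2}$$

Fix $y\ge a/4\ge8$. Let $\sigma$ be the first time at which $|M_t|\ge y/2$, or $T$ if there is none. Then $|M_\sigma|\le y/2+1\le5y/8$. Take $\mu=a/(128y)\le1/32$. On $E_y$ we have $M^*\ge y/2$, and some $t\ge\sigma$ satisfies
$$|M_t-M_\sigma|-\mu(B_t-B_\sigma)\ge3y/8-y/8=y/4.$$
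The event $\{M^*\ge y/2\}$ belongs to $\mathbb F_\sigma$, so Lemma 4.1 gives
$$\Pr[E_y]\le2e^{-a/512}\Pr[2M^*\ge y].$$
By (1), $\int_0^\infty y\Pr[2M^*\ge y]\,dy=2\,\mathbb E(M^*)^2\le8\,\mathbb EB_T$. Taking expectations in (2) finishes the proof. ∎

## 5 Upper Bound the RCE of the Truthful Forecaster

Fix a history $H$ of length $r$ and a distribution $\mathcal D$ of the remaining outcomes. Define
$$b^\star=B_r+\mathbb E\sum_{t>r}p_t^\star(1-p_t^\star),\qquad L=\frac a{2h}\,b^\star+\Psi(Q_r).$$
Thus $b^\star$ equals $\mathbb EB_T$ under truthful continuation. Section 6 shows that every forecaster pays at least $L$.

**Theorem 5.1.** *We have $\mathsf{err}^H(\mathcal D,\mathcal A^\star)\le(1+\varepsilon)L$. If $r=0$, we also have $\mathsf{err}^H(\mathcal D,\mathcal A^\star)\le(1+6\varepsilon e^{-1/(16\varepsilon)})L$.*

We first reduce the Lipschitz class to single test functions. Let $u$ be a random threshold, independent of everything else, which equals $1$ with probability $1/2$ and is otherwise uniform on $[0,1]$.

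**Lemma 5.2.** *For finitely many reals $z_i$ and points $p_i\in[0,1]$,*
$$\sup_{f\in\mathcal F}\sum_if(p_i)z_i\le2\,\mathbb E_u\Big|\sum_iz_i\mathbf 1[p_i\le u]\Big|.$$

*Proof.* Write $f(p)=f(1)-\int_0^1f'(v)\mathbf 1[p\le v]\,dv$. Then use $|f(1)|\le1$, and $|f'|\le1$ almost everywhere. ∎

The next lemma is the core of the argument.

**Lemma 5.3.** *Suppose that after $H$ the predictions are predictable and $(\xi_t)_{t>r}$ is a martingale difference sequence. Then*
$$\mathbb E[Q_T-Q_r]\le\frac{32}a\big(Q_r+a\,\mathbb EB_T\big).$$

*Proof.* Put $s=S_r$ and $G=Q_r+aB_r$. For $t\ge r$, define
$$B_t'=B_t-B_r,\qquad M_t(u)=\sum_{r<i\le t}w_i\mathbf 1[p_i\le u]\,\xi_i,\qquad N_t=2\,\mathbb E_u|M_t(u)|.$$
For each $u$, the process $M_t(u)$ has the form studied in Section 4. Splitting the sum that defines $S_t$ at time $r$ and applying Lemma 5.2 gives $0\le S_t\le s+N_t$. Hence
$$S_t^2-aB_t\le(s^2-aB_r)+(2sN_t-aB_t')+N_t^2.$$
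The first bracket is at most $Q_r$. It follows that $Q_T-Q_r\le X+Y$, where
$$X=\max_{t\ge r}\,(2sN_t-aB_t')\ge0,\qquad Y=\max_{t\ge r}N_t^2.$$

*The quadratic term.* Jensen's inequality gives $N_t^2\le4\,\mathbb E_uM_t(u)^2$. So (1) gives $\mathbb EY\le16\,\mathbb EB_T'$.

*The linear term.* If $s=0$, then $X=0$. Otherwise, let $\mu=\min\{1/2,\,a/(4s)\}$. Since $4s\mu\le a$,
$$X\le4s\,\mathbb E_u\max_{t\ge r}\big(|M_t(u)|-\mu B_t'\big).$$
Lemma 4.1 gives $\mathbb EX\le8s/\mu=\max\{16s,\,32s^2/a\}$. By the definition of $Q_r$, we have $G\ge s^2$. Since $s>0$, we also have $B_r>a$, so $G\ge a^2$. Together these imply $G\ge as$. Thus $\mathbb EX\le32G/a$.

Adding the two bounds,
$$\mathbb E[Q_T-Q_r]\le\frac{32}a\big(G+a\,\mathbb EB_T'\big)=\frac{32}a\big(Q_r+a\,\mathbb EB_T\big).\qquad∎$$

*Proof of Theorem 5.1.* The function $\Psi$ is increasing and concave, with $\Psi(0)=0$ and $\Psi'(0)=1/(2h)$. Hence $q\Psi'(q)\le\Psi(q)$ and $\Psi'(q)\le1/(2h)$ for all $q\ge0$. By concavity and Lemma 5.3,
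$$\mathsf{err}^H(\mathcal D,\mathcal A^\star)\le L+\Psi'(Q_r)\,\mathbb E[Q_T-Q_r]\le L+\varepsilon\,\Psi'(Q_r)(Q_r+ab^\star)\le(1+\varepsilon)L.$$

Now let $r=0$, so that $L=ab^\star/(2h)$. Since $S_t^2\le4\,\mathbb E_uM_t(u)^2$,
$$Q_T\le\mathbb E_u\max_t\big(4M_t(u)^2-aB_t\big).$$
Lemma 4.2 applies because $w_t=0$ whenever $B_{t-1}\le a$. It yields
$$\mathbb E\,\Psi(Q_T)\le\frac{\mathbb EQ_T}{2h}\le\frac{512}{3a}\,e^{-a/512}L=\frac{16}3\,\varepsilon e^{-1/(16\varepsilon)}L.\qquad∎$$

## 6 Lower Bound the Optimal RCE

We keep the notation of Section 5.

**Lemma 6.1.** *Every forecaster $\mathcal A$ satisfies*
$$\mathsf{err}^H(\mathcal D,\mathcal A)\ge L+\frac a{2h}\,\mathbb E\sum_{t>r}(p_t-p_t^\star)^2.$$

*Proof.* Given the past, $\xi_t^2$ has expectation $p_t^\star(1-p_t^\star)+(p_t-p_t^\star)^2$. So $\mathbb EB_T=b^\star+\mathbb E\sum_{t>r}(p_t-p_t^\star)^2$. Also, $Q_T\ge Q_r$ always holds. ∎

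Consequently, any profitable lie is a small one.

**Corollary 6.2.** *After any history, a forecaster that does at least as well as $\mathcal A^\star$ satisfies $\mathbb E\sum_{t>r}(p_t-p_t^\star)^2\le(\varepsilon T)^{3/2}$.*

*Proof.* By Theorem 5.1 and Lemma 6.1, the left side is at most $(2h/a)\,\varepsilon L$. Now use $L\le T$ and $2h/a=\sqrt{\varepsilon T/8}$. ∎

## 7 RCE Is Sound, Complete, and Subgame-Truthful

*Proof of Theorem 1.2.* Items 1 and 2 follow from Theorem 5.1 and Lemma 6.1.

For item 3, $p=x$ gives $B_T=Q_T=0$. From the empty history $b^\star\le T/4$, so the truthful penalty is at most $2L\le h/4=\sqrt{2T/\varepsilon}$.

**Accuracy.** The steps with $w_t<1$ are those with $B_{t-1}<2a$. They form an initial segment, whose total squared loss is at most $2a+1\le3a$. By Cauchy–Schwarz, for every $t$,
$$|S_t-\mathsf{smCE}(x_{1:t},p_{1:t})|\le\sum_i(1-w_i)|\xi_i|\le\sqrt3\,h.\tag{3}$$
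Since $aB_t\le h^2$, we have $h^2+Q_T\ge\max_tS_t^2$. Also, $\Psi(Q_T)\le\sqrt{Q_T}\le\max_tS_t$. Therefore
$$\max_tS_t-h\le\mathsf{RCE}\le\max_tS_t+h/2.$$
Combined with (3), this proves item 4, because $(1+\sqrt3)\sqrt{32}<16$.

**Completeness and soundness.** Suppose that $T\varepsilon_T\to\infty$, so that $\sqrt{T/\varepsilon_T}=o(T)$. Completeness follows from item 3. The test function $f(p)=1/2-p$ gives $\mathsf{smCE}(x,\vec1-x)\ge T/2$. The constant tests give $\mathbb E\,\mathsf{smCE}(x,q'\vec1)\ge|q-q'|T$ for i.i.d. $\mathsf{Bernoulli}(q)$ outcomes. Soundness now follows from item 4. ∎

For the existence claim in Part III, replace $\varepsilon_T$ by $\min\{\varepsilon_T,1\}$, and use the squared loss $B_T$ at the finitely many horizons with $\varepsilon_T<32/T$.

RCE also meets the requirements of [HHW26, GHHUW26]. These ask that i.i.d. pairs $(p_t,x_t)$ cost $o(T)$ if $\mathbb E[x_t\mid p_t]=p_t$, and $\Omega(T)$ otherwise. In the first case, Lemma 5.2 and (1) give $\mathbb E\,\mathsf{smCE}^{\max}\le4\sqrt T$. In the second, some $f\in\mathcal F$ has $\mathbb E[f(p_t)\xi_t]>0$, because Lipschitz functions determine finite signed measures on $[0,1]$. Item 4 transfers both conclusions to RCE.

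### 7.1 Adaptive Adversaries

An adaptive adversary draws $x_t$ from a law that depends on $x_{1:t-1}$ and $p_{1:t-1}$. The truthful forecaster reports the conditional probability that $x_t=1$. Definition 2.3 extends by replacing $\mathcal D$ with such an adversary.

*Proof of Theorem 1.4.* For item 1, define $M_t(u)$ as in Lemma 5.3 with $r=0$. At step $t$, the function
$$g(p)=\mathbb E_u\big[M_{t-1}(u)\mathbf 1[p\le u]\big]=\tfrac12M_{t-1}(1)+\tfrac12\int_p^1M_{t-1}(v)\,dv$$
is continuous. Predict $1$ if $g(1)\ge0$. Failing that, predict $0$ if $g(0)\le0$, and otherwise predict a root of $g$. In each case $g(p_t)\xi_t\le0$ for both outcomes, so
$$\mathbb E_uM_t(u)^2\le\mathbb E_uM_{t-1}(u)^2+2w_tg(p_t)\xi_t+\xi_t^2\le\mathbb E_uM_{t-1}(u)^2+\xi_t^2.$$
By Lemma 5.2, $S_t^2\le4B_t\le aB_t$ for all $t$. Hence $Q_T=0$ and $\mathsf{RCE}\le h/2=\sqrt{8T/\varepsilon}$.

For item 2, use the measure $(aB_T+Q_T)/(2T)$, which lies in $[0,T]$. After a history with $G=aB_r+Q_r$, every forecaster pays at least $G/(2T)$. Against any adaptive adversary, the truthful forecaster satisfies the hypothesis of Lemma 5.3 and has $\mathbb E[B_T-B_r]\le T/4$. Its expected penalty is therefore at most
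$$(1+\varepsilon)\,\frac{G+aT/4}{2T}\le(1+\varepsilon)\frac G{2T}+\frac8\varepsilon.$$
The measure vanishes at $p=x$, and the case $G=0$ of this bound gives the rest of completeness. By (3), the measure is at least $S_T^2/(2T)\ge(\mathsf{smCE}-\sqrt3h)_+^2/(2T)$. Soundness follows from Jensen's inequality and the lower bounds on $\mathsf{smCE}$ above. ∎

The adaptive counterexample of [HQYZ24] requires the truthful penalty on fair coins to be unbounded. For constant $\varepsilon$, the quadratic variant keeps that penalty bounded.

## 8 The Trade-off Is Optimal

Let $\mathsf{CM}$ be $(1+\varepsilon,0)$-subgame-truthful, and let $x$ be uniform on $\{0,1\}^T$. The inequalities in Definition 2.3 are linear in $\mathsf{CM}$, so we may average them over histories and distributions.

### 8.1 The Threshold $1/T$

*Proof of Theorem 1.3, item 1.* Consider transcripts in which $3/5$ is predicted on the first $t$ steps. Let $W_t$ be the expected penalty when all later predictions are $1/2$. Let $C_t$ be the expected penalty when all later predictions equal the outcomes. Then $C_T=W_T$, and we must show that $W_T\le2e^{14\varepsilon T}W_0$.

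Predicting the outcomes is truthful when the future is deterministic. Averaging over all pasts and all deterministic futures gives
$$C_t\le(1+\varepsilon)W_t.\tag{4}$$

Fix $t\ge1$ and write $W=W_{t-1}$. Condition on $x_t=b$, and suppose that the predictions are $3/5$ before step $t$ and $q$ at step $t$. Let $U_b(q)$ be the expected penalty when the later predictions are $1/2$. Let $V_b(q)$ be the expected penalty when they equal the outcomes. Then
$$2W_{t-1}=U_0(\tfrac12)+U_1(\tfrac12),\qquad 2W_t=U_0(\tfrac35)+U_1(\tfrac35),$$
$$2C_{t-1}=V_0(0)+V_1(1),\qquad 2C_t=V_0(\tfrac35)+V_1(\tfrac35).$$
Put $d_0=U_0(\tfrac35)-U_0(\tfrac12)$ and $d_1=U_1(\tfrac12)-U_1(\tfrac35)$. We apply subgame truthfulness to three kinds of continuation.

*A biased coin, then fair coins.* Let $x_t\sim\mathsf{Bernoulli}(3/5)$, and compare the truth with reporting $1/2$ at step $t$:
$$2U_0(\tfrac35)+3U_1(\tfrac35)\le(1+\varepsilon)\big(2U_0(\tfrac12)+3U_1(\tfrac12)\big).$$
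So $2d_0-3d_1\le6\varepsilon W$, and
$$W_t-W_{t-1}=\tfrac12(d_0-d_1)\le\tfrac14d_1+\tfrac32\varepsilon W.\tag{5}$$

*A deterministic future.* Arguing as for (4), with histories of length $t-1$ and $t$ respectively, we get
$$V_b(q)\ge(1-\varepsilon)V_b(b),\qquad V_b(q)\le(1+\varepsilon)U_b(q).\tag{6}$$

*A fair coin that selects the future.* Let $x_t$ be fair. If $x_t=1$, fair coins follow. If $x_t=0$, a fixed string $z$ follows. Compare the truth with the forecaster that reports $3/5$ at step $t$ and is truthful afterwards. Averaging over $z$ gives
$$(1-\varepsilon)\big(U_1(\tfrac12)+V_0(\tfrac12)\big)\le U_1(\tfrac35)+V_0(\tfrac35).$$
By (6), $U_1(\tfrac12)+V_0(\tfrac12)\le4W$. Hence $d_1\le V_0(\tfrac35)-V_0(\tfrac12)+4\varepsilon W$. Moreover, (6) and (4) give
$$V_0(\tfrac35)-V_0(\tfrac12)=2C_t-V_1(\tfrac35)-V_0(\tfrac12)\le2C_t-2(1-\varepsilon)C_{t-1}\le2(C_t-C_{t-1})+4\varepsilon W.$$

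**Putting the bounds together.** We have shown that $d_1\le2(C_t-C_{t-1})+8\varepsilon W$. Substituting into (5),
$$W_t-W_{t-1}\le\tfrac12(C_t-C_{t-1})+\tfrac72\varepsilon W_{t-1}.$$
Let $\Phi_t=W_t-C_t/2$. By (4) and $\varepsilon\le1/2$, we have $\Phi_t\ge W_t/4$. So $\Phi_t\le(1+14\varepsilon)\Phi_{t-1}$ for every $t\ge1$, and
$$W_T/2=\Phi_T\le e^{14\varepsilon T}\Phi_0\le e^{14\varepsilon T}W_0.\qquad∎$$

### 8.2 The Accuracy $\sqrt{T/\varepsilon}$

*Proof of Theorem 1.3, item 2.* Let $k=\lfloor1/\varepsilon\rfloor$, so that $1/(2\varepsilon)\le k\le T$. Split the steps into $k$ consecutive blocks, each of length at least $T/(2k)$. Let $\Delta_j$ be the sum of $x_t-1/2$ over block $j$. For $0\le j\le k$, define $p^{(j)}$ to equal $x$ on every block $i\le j$ with $\Delta_i<0$, and to equal $1/2$ elsewhere. We claim that, for $j\ge1$,
$$\mathbb E\,\mathsf{CM}(x,p^{(j)})\le(1+\varepsilon)\,\mathbb E\,\mathsf{CM}(x,p^{(j-1)}).\tag{7}$$

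Condition on the outcomes in the first $j$ blocks. If $\Delta_j\ge0$, the two transcripts coincide. Otherwise, take their common first $j-1$ blocks as the history. Let $\mathcal D$ produce the given outcomes of block $j$ with certainty, followed by fair coins. Then $p^{(j)}$ is the truthful continuation, and $p^{(j-1)}$ is the continuation that always predicts $1/2$. This proves (7).

Iterating (7) gives $\mathbb E\,\mathsf{CM}(x,p^{(k)})\le(1+\varepsilon)^kR\le eR$.

On the other hand, the test $f\equiv1$ gives $\mathsf{smCE}(x,p^{(k)})\ge\sum_j(\Delta_j)_+$. By Hölder's inequality, a sum $Z$ of $n$ independent fair signs satisfies
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{n/3}.$$
So a block of length $n$ has $\mathbb E(\Delta_j)_+\ge\frac14\sqrt{n/3}$. Using $\mathsf{CM}\ge\mathsf{smCE}-R$, we conclude that
$$(e+1)R\ge\frac k4\sqrt{\frac T{6k}}\ge\frac1{4\sqrt{12}}\sqrt{\frac T\varepsilon}.$$
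Finally, $4\sqrt{12}\,(e+1)<52$. ∎

## 9 Discussion

Completeness and soundness are compatible with truthfulness after every history, and $1+\omega(1/T)$ is exactly the range of attainable factors. We close with two remarks.

**What does the ratchet give up?** SSCE is at least half of $\mathsf{smCE}$, whereas RCE bounds $\mathsf{smCE}$ only up to an additive $O(\sqrt{T/\varepsilon})$. RCE can also be large on a transcript that is perfectly calibrated at the end but badly calibrated midway. It therefore fails the extra completeness condition of [QZ25], which asks that all perfectly calibrated transcripts cost $o(T)$.

The second feature is unavoidable. In the example of Section 3, any $(O(1),o(T))$-subgame-truthful measure that charges $\Omega(T)$ to the biased transcript must also charge $\Omega(T)$ to the repaired one. The asymptotic notion of calibration is unchanged. By item 4 of Theorem 1.2, when $T\varepsilon_T\to\infty$, an infinite transcript has $\mathsf{RCE}=o(T)$ if and only if it has $\mathsf{smCE}=o(T)$.

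**More than two outcomes?** Lemma 5.2 relies on the predictions being one-dimensional. We have not determined the optimal trade-off for multiclass smooth calibration.
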